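\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\mc}{\mathcal}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sd}{\mathbin{\triangle}}

\title{\LARGE \bf A scalability dichotomy for log-linear learning in network allocation problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the objectives for which log-linear learning scales in the network allocation problem with hard storage limits of Fagnani and Franci. The answer depends on an integer, the \emph{width}, attached to each local term of the objective. Suppose that all terms have width at most two and that a fixed fraction of the capacity is spare. Then, on every graph of bounded degree and from every initial state, the algorithm becomes nearly optimal after a number of activations per data atom that does not depend on the size of the network. This covers all gross substitutes terms and some terms with complementarities. Conversely, any single term of larger width, together with linear terms, yields networks on which the algorithm can take exponential time at every noise level, and for which approximating the optimum is NP-hard.
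\end{abstract}

\section{Introduction}

In a cooperative storage system, each participant keeps a copy of its data on the disks of its neighbors and lends part of its own disk in return. Fagnani and Franci \cite{FF} described the placement of the data as the maximization of a sum of local terms, one for each user and one for each resource, under hard capacity constraints. They proposed to solve it by log-linear learning \cite{Blume}. Under a strict Hall condition, they proved that the state concentrates on the optimal allocations when first the time and then the inverse noise tend to infinity.

That theorem gives no rate. Yet a decentralized rule is attractive mainly if the work done by a unit does not grow with the network. The simulations in \cite{FF} suggest that this happens, for concave and non-concave objectives alike. In contrast, the general bounds for log-linear learning are exponential in the number of players.

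This paper settles which local terms lead to a scalable algorithm. The \emph{width} of a term is, informally, the largest size of a change that can be profitable at some prices while no part of it is. We prove the following.
\begin{enumerate}
\item[(i)] Let all terms be $1$-Lipschitz and of width at most two, and let Hall's condition hold with a fixed proportional margin. Then, from any initial state, a bounded number of activations per atom brings the algorithm within $\eps$ per atom of the optimum, with exponentially small failure probability. The bound depends neither on the number of units nor on the capacities, and it is polynomial in the degree.
\item[(ii)] Let one term of width at least three be allowed, along with linear terms. Then, however large the margin, there are networks of bounded degree and initial states from which the algorithm stays far from the optimum for an exponential time, at every noise level. No annealing schedule gives a bounded time from the empty state, and approximating the optimum is NP-hard.
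\end{enumerate}
So, for a class of networks described by a list of permitted terms, the worst-case time is either bounded or exponential. Moreover, unless $\mathrm{P}=\mathrm{NP}$, whenever a central planner can approximate the optimum arbitrarily well in polynomial time, log-linear learning already does so in bounded time. The dividing line is not concavity. If resources pay for each disk in use, the algorithm scales when a disk holds two atoms and does not when it holds three.

The proof of (i) has three steps. For terms of width two, a state far from the optimum admits small improvements that may slightly violate the capacities. The spare capacity turns these into short sequences of legal moves at many places in the network. Finally, having many such sequences forces a quadratic Lyapunov function to decay. No mixing time estimate is used.

After a review of the literature, Section \ref{sec:model} presents the model and defines the width, and Section \ref{sec:alg} recalls the algorithm. Section \ref{sec:analysis} contains the main results: Theorem \ref{th:fast} is (i), Theorem \ref{th:slow} is (ii), and Corollary \ref{cor:main} is the dichotomy. Section \ref{sec:ex} applies them to the functionals of \cite{FF}.

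\subsection{Related Work}

Fast convergence of log-linear learning is known for interchangeable players \cite{SS} and for a few populations of such players \cite{BM}. For general potential games, the bounds of \cite{MOK} are exponential in the number of players. In our networks every player may have its own neighbors and its own objective.

The Metropolis process is an approximation scheme for maximum matching \cite{SH,JS}, and approximation schemes of this kind on minor-free graphs are given in \cite{SD}. Lower bounds for it appear in \cite{CMRW}. Glauber dynamics mixes rapidly for $b$-matchings in bounded degree \cite{CG}, where edges can be freely removed, and Gibbs measures of matroid congestion games can be sampled in polynomial time \cite{CL}. We know of no earlier characterization of the objectives for which log-linear learning scales.

On Boolean variables, the functions of width at most two are the valuated $\Delta$-matroids of Cheung, Chin, Liu and Vinzant \cite{CCLV}. The closure properties in Lemma \ref{lem:closure} parallel those of \cite{BC,KMT}. The closest predecessors of Lemma \ref{lem:local} are the bounded-exchange approximation schemes for matroid parity of Lee, Sviridenko and Vondr\'ak \cite{LSV} and, with weights, of Hajiaghayi and Mittal \cite{HM}. The latter also uses a closure theorem and a varying common price. We need general valuated $\Delta$-matroids and give a separate proof.

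The use of small dissipation in place of mixing goes back to Holley \cite{Holley} and was developed for optimization in \cite{LMRRW}. We combine it with path counting as in \cite{JS}. That a constraint which is not a $\Delta$-matroid can copy a variable is an idea of Feder \cite{Feder}, used for hardness of approximation by Kuivinen \cite{Kuivinen}. Lemma \ref{lem:gadget} adapts it to storage networks. The proof of Theorem \ref{th:slow} then uses the bottleneck for independent sets in bipartite expanders \cite{DFJ} and local indistinguishability \cite{Linial}.

\section{The storage model}\label{sec:model}

The model is that of \cite{FF}. Units form a directed graph $\mc G=(\mc X,\mc E)$ with in- and out-degrees at most $\Delta$. A link $(x,y)$ allows $x$ to store data in $y$, and $N(D)$ is the set of out-neighbors of $D\subseteq\mc X$. As a \emph{user}, unit $x$ owns $\alpha_x$ atoms of data. As a \emph{resource}, it has $\beta_x$ places. We treat the two roles as different vertices, so that the links form a bipartite graph. Connectedness always refers to this graph, and $\|\cdot\|$ is always the $\ell_1$ norm.

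A \emph{state} is a non-negative integer matrix $W$ supported on $\mc E$, with row sums $W^x\le\alpha_x$ and column sums $W_y\le\beta_y$. The set of states is $\mc W_p$. Put
$$n=\sum_x\alpha_x\ge1,\qquad m_W=n-\|W\|.$$
The states with $m_W=0$ are the \emph{allocations}, and they form the set $\mc W$. A resource is \emph{vacant} if $W_y<\beta_y$.

\subsection{Spare capacity}

The network has \emph{slack} $\sigma\in(0,1)$ if
\begin{equation}\label{slack}
\sum_{x\in D}\alpha_x\le(1-\sigma)\sum_{y\in N(D)}\beta_y\qquad\forall D\subseteq\mc X.
\end{equation}
By the max-flow min-cut theorem, this means that the data can be placed fractionally with load at most $(1-\sigma)\beta_y$ on each $y$. It implies $\mc W\neq\emptyset$.

The \emph{residual graph} $\mc R_W$ has an arc $x\to y$ for each link $(x,y)$, and an arc $y\to x$ when $W_{xy}>0$. We identify these arcs with the unit matrices $e_{xy}$ and $-e_{xy}$, and a path with the sum of its arcs.

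We use the flow decomposition theorem \cite{AMO} in the following form. Let $s$ be a real matrix supported on $\mc E$, with zero row sums and $W+s\ge0$. Then $s$ is a non-negative combination of simple cycles and paths of $\mc R_W$, with no cancellation on any link. Each path leads from a resource with negative column sum $s_y$ to one with positive column sum. If $s$ is integer, it is a sum of such cycles and paths. We call this a \emph{decomposition} of $s$.

\subsection{The optimal allocation problem and its width}

An \emph{instance} is a network together with a functional
$$\Psi(W)=\sum_x f_x(W_{x\cdot})+\sum_y g_y(W_{\cdot y}).$$
The \emph{user term} $f_x$ is a real function of the non-negative integer vectors $w$, indexed by the links of $x$, with $\|w\|\le\alpha_x$. The \emph{resource term} $g_y$ is a real function of those indexed by the links of $y$, with $\|w\|\le\beta_y$ and $w_x\le\alpha_x$ for all $x$. Let $\Psi^*=\max_{\mc W}\Psi$. A state is \emph{$\eps$-optimal} if
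$$m_W\le\eps n\qquad\text{and}\qquad\Psi(W)\ge\Psi^*-\eps n.$$

For $u,v\in\Z^d$, let $[u,v]$ be the smallest box containing them. Let $\phi$ be a real function on a finite set $D\subset\Z^d$. Distinct points $u,v\in D$ form an \emph{indivisible pair} if, for some price vector $p\in\R^d$, the maximizers of $\phi(w)+p\cdot w$ on $D\cap[u,v]$ are exactly $u$ and $v$. The \emph{width} of $\phi$ is the largest value of $\|u-v\|$ over these pairs, or zero if there are none.

The width of a resource term is taken on its whole domain. The width of a user term is the largest width of its restrictions to the sets $\{\|w\|=k\}$, $k\le\alpha_x$.

\begin{example}\label{ex:gs}
Suppose that, whenever $\|u-v\|\ge3$, there is $s$ with $1\le\|s\|\le2$ such that $u+s$ and $v-s$ lie in $D\cap[u,v]$ and
\begin{equation}\label{exch}
\phi(u+s)+\phi(v-s)\ge\phi(u)+\phi(v).
\end{equation}
If $u$ and $v$ are maximizers, then so is $u+s$. Hence the width is at most two. This applies to $M^\natural$-concave (gross substitutes) functions and to their restrictions to the domains above \cite{Murota}. In particular it applies to $\sum_i\chi_i(w_i)+\chi(\|w\|)$ with $\chi_i$ and $\chi$ concave.
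\end{example}

\begin{example}
A resource that pays for each disk in use, with $k$ atoms per disk, has $g(w)=-\lceil\|w\|/k\rceil$. For $k=2$, (\ref{exch}) holds with equality: take $s$ of norm two, with one entry of each sign if $v-u$ has both signs. So the width is at most two, although $g$ is not concave. For $k=3$, the origin and any point of norm three form an indivisible pair, with all prices equal to $1/3$.
\end{example}

\section{The game and the algorithm}\label{sec:alg}

The utility of user $x$ is $f_x$ plus the terms of the resources it is linked to. It differs from $\Psi$ by a quantity that $x$ cannot affect, so the learning rule can be written with $\Psi$.

Let $\mc M_x(W)$ be the set of states $W'\neq W$ to which $x$ may move. We allow each of the families listed in \cite{FF}. Either $x$ may change its row in any feasible way that does not decrease $W^x$, or it may allocate $k$ new atoms to one resource or transfer $k$ atoms between two resources, for $k$ in a fixed set $Q\ni1$. Data are never withdrawn. A move is an \emph{allocation move} if it increases $W^x$ and a \emph{distribution move} otherwise. It is \emph{elementary} if it involves one atom.

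Let $\bar\alpha$ be the average of $\alpha_x$ over the users that own data. Each of these users activates according to an independent Poisson clock of rate $\bar\alpha$. The total rate is $n$, so \emph{time counts activations per atom}. As in the simulations of \cite{FF}, units are always on. Given the inverse noise $\gamma>0$, put $Z_x(W)=\sum_{W'\in\mc M_x(W)}e^{\gamma\Psi(W')}$. The process $W(t)$ jumps from $W$ to $W'\in\mc M_x(W)$ at rate
$$\Lambda(W,W')=\begin{cases}
\bar\alpha\, e^{\gamma\Psi(W')}/Z_x(W)&\text{for an allocation move,}\\
\bar\alpha\, e^{\gamma\Psi(W')}/\max\{Z_x(W),Z_x(W')\}&\text{for a distribution move.}
\end{cases}$$
Distribution moves satisfy
\begin{equation}\label{rev}
e^{\gamma\Psi(W)}\Lambda(W,W')=e^{\gamma\Psi(W')}\Lambda(W',W).
\end{equation}

Let $R$ be an integer such that $\|W'-W\|\le R$ for every move and $\alpha_x\le R\bar\alpha$ for every $x$. For equal amounts of data and $Q=\{1\}$ we can take $R=2$. There are at most $(2\Delta+1)^R$ possible changes of a given row. If all terms are $1$-Lipschitz, then $\Psi$ is $2$-Lipschitz, and so every move satisfies
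\begin{equation}\label{rate}
\Lambda(W,W')\ge\bar\alpha\,(2\Delta+1)^{-R}e^{-4\gamma R}.
\end{equation}

\section{Analysis of the algorithm}\label{sec:analysis}

We establish two facts:
\begin{enumerate}
\item terms of width at most two lead to an $\eps$-optimal state in bounded time (Sections \ref{sub:width}--\ref{sub:time});
\item every other term leads to exponential time (Section \ref{sub:slow}).
\end{enumerate}

\subsection{Functions of width two}\label{sub:width}

We identify subsets of a finite set $E$ with Boolean vectors and give functions the value $-\infty$ outside their domains. A function of Boolean variables is \emph{narrow} if it has width at most two. Equivalently, whenever fixing some variables and adding a linear function leaves exactly two maximizers, they differ in at most two variables. Every function of two variables is narrow.

\begin{lemma}\label{lem:closure}
\begin{enumerate}
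\item[(a)] Narrowness is preserved by fixing variables, by adding linear functions, by summing functions of disjoint sets of variables, and by the contraction $\phi\mapsto\max\{\phi(\cdot,0,0),\phi(\cdot,1,1)\}$.
\item[(b)] Any two maximizers of a narrow function are joined by a sequence of maximizers with consecutive distances at most two.
\item[(c)] Let $\phi$ have width at most two on $D\subset\Z^d$, and let $u^0\in D$. Let $s_e$, $e\in E$, be signed unit vectors, no two of them opposite. Then $A\mapsto\phi(u^0+\sum_{e\in A}s_e)$ is narrow.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The first two operations are immediate. The maximizers of a sum form a product set, so if there are exactly two, they differ in only one factor.

For the contraction, fix variables and add a linear function so that the contracted function has exactly two maximizers $u,v$. Write $\phi_{ij}=\phi(\cdot,i,j)$. If $u$ and $v$ attain the maximum through the same $\phi_{ii}$, they are its only maximizers and we are done. Otherwise we may assume that $u$ is the unique maximizer of $\phi_{00}$ and $v$ that of $\phi_{11}$. A small generic linear perturbation preserves this, and gives each of $\phi_{01},\phi_{10}$ a unique maximizer unless it is identically $-\infty$.

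Suppose that $w$ maximizes $\phi_{01}$. Fix the first contracted variable to $0$ and price the second so that $(u,0,0)$ and $(w,0,1)$ tie. They are then the only maximizers, so $\|u-w\|\le1$. In the same way $\|w-v\|\le1$. The case of $\phi_{10}$ is symmetric. If both are identically $-\infty$, make $(u,0,0)$ and $(v,1,1)$ tie and apply narrowness directly.

(b) The maximizers are the vertices of their convex hull. For any edge of this polytope, a small linear perturbation leaves its endpoints as the only maximizers. So edges have length at most two, and the graph of a polytope is connected.

(c) Suppose that $A,A'$ form an indivisible pair with prices $p$ and $|A\sd A'|\ge3$. If $e\in A\setminus A'$ and $e'\in A'\setminus A$ had $s_e=s_{e'}$, swapping them would give two other sets in the box with the same total value. These would be maximizers too, which is impossible. Hence the points $u,v$ corresponding to $A,A'$ satisfy $\|u-v\|=|A\sd A'|$.

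Average $p$ over the permutations of $A\sd A'$ that preserve $e\mapsto s_e$. These permutations fix $A$ and $A'$, which therefore remain the only maximizers in their box. On that box, the averaged price is an affine function of the corresponding point of $[u,v]$. So $u,v$ form an indivisible pair for $\phi$, a contradiction.
\end{proof}

The sum of two narrow functions of the same variables need not be narrow. However, if no small change improves it, then no change improves it by much.

\begin{lemma}\label{lem:local}
Let $F,G:2^E\to\R$ be narrow and $M$-Lipschitz, with $F(\emptyset)=G(\emptyset)=0$. Put $J=F+G$ and let $K\ge18$. If $J(S)\le0$ whenever $|S|\le K$, then $J(S)\le200M|S|/\sqrt K$ for all $S$.
\end{lemma}

\begin{proof}
Scale to $M=1$ and put $\psi(m)=100(2K^{-1/2}-m^{-1/2})^+$, a non-decreasing function. We prove $J(S)\le\psi(|S|)|S|$ for all non-empty $S$. Take a smallest counterexample. By fixing variables, we may assume that it is $E$. Then $m=|E|>K$ and $\eta_0:=J(E)/m>\psi(m)$. For a proper subset $A$ with $|A|\ge m/3$, minimality and the convexity of $m^{-1/2}$ give
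\begin{equation}\label{minimal}
\frac{J(A)}{|A|}\le\psi(|A|)<\eta_0-\frac{50\,(m-|A|)}{m^{3/2}}.
\end{equation}
We shall find a set violating this. To do so, we let $F$ and $G$ disagree on a few elements and gradually price those elements out.

\emph{A relaxed problem.} Fix $P\subseteq E$ with $|P|=\lceil\sqrt m\rceil$. Consider the triples $(A,B,z)$ with $A,B\subseteq E$ and $z\in\{0,1,2\}^P$ such that
$$A\sd B\subseteq P,\qquad 1_A(e)+1_B(e)+z_e\in\{0,2\}\quad\forall e\in P.$$
Give them the value
$$H_{\tau,\eta}(A,B,z)=F(A)+G(B)-\eta|A|+\tau\|z\|.$$

The function of four Boolean variables that is $0$ when their sum is $0$ or $2$, and $-\infty$ otherwise, is narrow. Indeed, any two points of its domain at distance more than two have the same midpoint as two other such points. Use one copy of it for each $e\in P$, writing $z_e$ as a sum of two Boolean variables. By Lemma \ref{lem:closure}(a), $\max_{A,B}H_{\tau,\eta}$ is a narrow function of these $2|P|$ variables. By Lemma \ref{lem:closure}(b),
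\begin{equation}\label{gap}
\text{consecutive values of $\|z\|$ among the maximizers differ by at most $2$.}
\end{equation}

\emph{A critical price.} Call a triple \emph{small} if $|A|\le m/3$, \emph{large} if $|A|\ge2m/3$, and \emph{intermediate} otherwise. For each $\tau$ there is a unique $\eta(\tau)$ at which the best small triple and the best large triple tie. It is a maximum of minima of finitely many affine functions of $\tau$, so it is continuous and piecewise affine.

At $\tau=-1$, replacing $(A,B,z)$ by $(A,A,0)$ does not decrease the value, because $\|z\|\ge|A\sd B|$. Also $J(A)\le\eta_0|A|$ for every $A$, with equality at $\emptyset$ and $E$. Hence $\eta(-1)=\eta_0$.

Let $\tau^*$ be the first $\tau\in[-1,2]$ at which an intermediate triple maximizes $H_{\tau,\eta(\tau)}$, and let $\tau^*=2$ if there is none. For $-1\le\tau<\tau^*$ there are both small and large maximizers, and no intermediate one. Near all but finitely many such $\tau$, the function $\eta(\cdot)$ is affine, say with slope $\kappa$, and the set of maximizers is constant. Then $\|z\|-\kappa|A|$ is the same for all maximizers. Their values of $\|z\|$ thus have a gap of at least $|\kappa|m/3$, and (\ref{gap}) gives $|\kappa|\le6/m$. Therefore
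$$\eta^*:=\eta(\tau^*)\ge\eta_0-18/m>-1.$$

\emph{Conclusion.} Compare a maximizer $(A,B,z)$ of $H_{\tau^*,\eta^*}$ with $(\emptyset,\emptyset,z')$, where $z'\equiv0$ if $\tau^*\le0$ and $z'\equiv2$ otherwise. This gives $F(A)+G(B)\ge\eta^*|A|$.

If some maximizer is intermediate, it satisfies
$$J(A)/|A|\ge\eta^*-3|P|/m\ge\eta_0-11/\sqrt m.$$
This contradicts (\ref{minimal}), since $m-|A|\ge m/3$.

Otherwise $\tau^*=2$ and some maximizer is large. Removing an element $e\in P$ from $A$ or from $B$ and raising $z_e$ by one would gain at least $1+\min\{\eta^*,0\}>0$. So $A=B\subseteq E\setminus P$. Now $J(A)/|A|\ge\eta_0-18/m$ and $m-|A|\ge\sqrt m$, which again contradicts (\ref{minimal}).
\end{proof}

\subsection{Improvements under storage constraints}

Here and in Section \ref{sub:time} we assume (\ref{slack}). The first lemma removes an overload at a cost that does not depend on the size of the network.

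\begin{lemma}\label{lem:repair}
For each $W\in\mc W_p$ there are numbers $r_y\ge0$, with $\sum_y\beta_yr_y\le2n$, such that the following hold.
\begin{enumerate}
\item[(a)] From each resource with $\beta_y>0$, a path of $\mc R_W$ with at most $r_y/\sigma$ arcs leads to a vacant resource.
\item[(b)] Let $\theta\in(0,1]$. Let $s^0$ be an integer matrix supported on $\mc E$, with zero row sums and $W+s^0\ge0$. Put
$$\omega=\sum_y(W_y+s^0_y-\beta_y)^+,\qquad o_y=\sum_x(-s^0_{xy})^+.$$
Then there is an integer $s$ with zero row sums such that $W+s\in\mc W_p$ and
$$\|s-s^0\|\le\frac{3\omega}{\theta\sigma}+\theta\|s^0\|+\theta\sum_yo_yr_y.$$
\end{enumerate}
\end{lemma}

\begin{proof}
Let $v_y=\beta_y-W_y$. By (\ref{slack}) there is a real matrix $Y\ge0$ on $\mc E$ with the row sums of $W$ and with $Y_y\le(1-\sigma)\beta_y$, that is,
\begin{equation}\label{room}
Y_y-W_y\le v_y-\sigma\beta_y.
\end{equation}
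Decompose $Y-W$ and let $\Phi^y$ be the weighted sum of the paths starting at $y$. Put $r_y=\|\Phi^y\|/\beta_y$, reading $0/0$ as $0$. Then $\sum_y\beta_yr_y\le\|Y-W\|\le2n$.

(a) If $y$ is not vacant, the paths starting at $y$ have total weight at least $\sigma\beta_y$. So one of them has at most $r_y/\sigma$ arcs. It ends at a resource $y'$ with $W_{y'}<Y_{y'}$, which is vacant.

(b) We first spread the overload. Decompose $s^0$ and, for each $y$, mark $(s^0_y-v_y)^+$ of the paths ending at $y$. A path is a sequence of transfers $y'\to x\to y''$. On each marked path, number the transfers $i=0,1,\dots$ from the end, and multiply the $i$-th by $\min\{1,i\theta\sigma\}$. Call the resulting matrix $s'$.

A marked path now adds no load at its endpoints and at most $\theta\sigma$ at each inner resource. At most $o_y$ paths leave $y$, and at most $v_y$ unmarked paths end there. Hence
$$s'\ge-W,\qquad s'_y\le v_y+\theta\sigma o_y,\qquad\|s'-s^0\|\le2\omega\sum_{i\ge0}(1-i\theta\sigma)^+\le\frac{3\omega}{\theta\sigma}.$$

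Next put $t_y=\theta o_y/\beta_y\le\theta$ and $\Phi=\sum_yt_y\Phi^y$. Then $\Phi\ge-\theta W$ and $\|\Phi\|=\theta\sum_yo_yr_y$. The column sum $\Phi_y$ equals $t_y(Y_y-W_y)$ if $Y_y<W_y$, and is at most $\theta(Y_y-W_y)$ otherwise. In both cases (\ref{room}) gives $\Phi_y\le\theta v_y-\theta\sigma o_y$.

So $s=(s'+\Phi)/(1+\theta)$ has zero row sums, satisfies $s\ge-W$ and $s_y\le v_y$, and obeys the required bound. Minimizing $\|s-s^0\|$ under these constraints is a minimum cost flow problem with integer data, and it has an integer solution.
\end{proof}

A feasible change may contain a cycle of full resources, along which no user can move first. The next lemma borrows a vacancy to carry it out.

\begin{lemma}\label{lem:moves}
Let $W,W+s\in\mc W_p$, where $s$ has zero row sums and connected support. Fix a decomposition of $s$. Suppose that from each of its cycles a path of $\mc R_W$ with at most $r$ arcs leads to a vacant resource. Then $W+s$ is reached from $W$ by at most $\|s\|(r+\|s\|+2)/4$ elementary moves, whose links form a connected graph.
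\end{lemma}

\begin{proof}
We add the cycles first, one at a time. This does not change the loads. Let $C$ be the next cycle. Since there is no cancellation, the current residual graph contains $C$ and the reverse of every cycle already added. Any arc of $\mc R_W$ that has disappeared lies on one of those cycles and can be bypassed along its reverse. So a shortest path $P$ from $C$ to a vacant resource $y^*$ has at most $r+\|s\|$ arcs. It meets $C$ only in its first vertex.

Consider the closed walk that starts at $y^*$ and follows the reverse of $P$, then $C$, then $P$. Execute its transfers from last to first. After each transfer, the loads differ from those of $W$ by one more atom at $y^*$ and one fewer at the resource just left. So the capacities are respected. Entries stay non-negative, because $P$ and $C$ share no link and the final part undoes $P$. The net effect is to add $C$, in $|P|+|C|/2$ moves.

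Then we add the paths. Each ends at a resource that is still vacant, so its transfers can be executed from last to first. There are at most $\|s\|/4$ cycles, and the bound follows.
\end{proof}

Fix $\eps\in(0,1]$ and set
\begin{equation}\label{const}
\theta=\frac{\eps}{25},\quad M=\frac{10}{\theta\sigma},\quad K=\Big(\frac{400M}{\theta}\Big)^2,\quad\ell=\Big\lceil\frac{10K^2}{\theta\sigma}\Big\rceil+5R,\quad\lambda=12\ell.
\end{equation}
We measure the deficit of a state by
$$\Gamma(W)=\Psi^*-\Psi(W)+\lambda m_W.$$
A user $x$ is \emph{improvable} at $W$ if some sequence of at most $\ell$ elementary moves leads from $W$ to a state $W'$ in such a way that
\begin{enumerate}
\item[(Ia)] the links used by the moves form a connected graph;
\item[(Ib)] the support of $W'-W$ is connected and contains a link of $x$;
\item[(Ic)] $\Gamma(W')\le\Gamma(W)-\theta\|W'-W\|$.
\end{enumerate}
Let $I(W)$ be the sum of $\alpha_x$ over the users improvable at $W$.

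\begin{proposition}\label{prop:many}
If all terms are $1$-Lipschitz and have width at most two, then
$$\Gamma(W)\le18\theta n+2\lambda I(W)\qquad\forall W\in\mc W_p.$$
\end{proposition}

\begin{proof}
\emph{Step 1: missing atoms.} Let $D_0$ consist of the users with $W^x<\alpha_x$ that are not improvable. Let $D_{i+1}$ consist of the users with an atom in $N(D_i)$.

Suppose that a resource of $N(D_i)$ is vacant for some $i<\ell$. Then a simple path $s$ of $\mc R_W$ with fewer than $2\ell$ arcs leads to it from a user of $D_0$. Executed from the end, this path takes at most $\ell$ elementary moves and allocates one more atom. It lowers $\Gamma$ by at least $\lambda-2\|s\|\ge\theta\|s\|$. That user would be improvable, a contradiction.

So $N(D_i)$ is full for $i<\ell$, and (\ref{slack}) gives $\sum_{D_i}\alpha_x\le(1-\sigma)\sum_{D_{i+1}}\alpha_x$. Hence $m_W\le I(W)+e^{-\sigma\ell}n$. Since $(\lambda+2)e^{-\sigma\ell}\le28/(\sigma^2\ell)\le\theta$, we obtain
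\begin{equation}\label{missing}
(\lambda+2)m_W\le(\lambda+2)I(W)+\theta n.
\end{equation}

\emph{Step 2: two narrow functions.} Delete atoms from an optimal allocation to get a state $Y$ with the row sums of $W$. Then $\Psi^*\le\Psi(Y)+2m_W$. Write $Y-W=\sum_{e\in E}s_e$ as a sum of signed unit matrices without cancellation, so that $|E|\le2n$. We call the elements of $E$ \emph{tokens}, and put $s_A=\sum_{e\in A}s_e$.

Let $F(A)$ be the change of $\sum_xf_x$ from $W$ to $W+s_A$ if $s_A$ has zero row sums, and $-\infty$ otherwise. Let $G(B)$ be the change of $\sum_yg_y$ from $W$ to $W+s_B$ if $W+s_B$ respects the capacities, and $-\infty$ otherwise. Both functions are narrow by Lemma \ref{lem:closure}(a),(c). Moreover $F(A)\le|A|$ and $G(B)\le|B|$.

Take the numbers $r_y$ of Lemma \ref{lem:repair}. Put $r_e=r_y$ if $s_e$ removes an atom from resource $y$, and $r_e=0$ if it adds an atom. Define
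$$c(A)=4\theta\sum_{e\in A}(1+r_e).$$
At most $\beta_y$ tokens remove an atom from $y$, so $c(E)\le16\theta n$. Let $E'$ be the set of tokens of the users that are not improvable. Then $|E\setminus E'|\le2I(W)$. For $S\subseteq E$ put
\begin{align*}
\bar F(S)&=\max_{A\subseteq E'}\big(F(A)-c(A)-M|A\sd S|\big),\\
\bar G(S)&=\max_{B\subseteq E}\big(G(B)-M|B\sd S|\big).
\end{align*}
These functions are finite and $M$-Lipschitz, and they vanish at $\emptyset$. They arise from narrow functions by contraction with functions of two variables, so they are narrow.

\emph{Step 3: $\bar F(S)+\bar G(S)\le0$ whenever $|S|\le K$.} Suppose not, and let $A\subseteq E'$ and $B$ attain the maxima. With $d=|A\sd S|+|B\sd S|$ we have
$$c(A)+Md<F(A)+G(B)\le2K+d.$$
As $M\ge2$, this gives $c(A)+d\le2K$. Hence $|A|\le3K$ and $F(A)+G(B)\le4K$.

Among the integer matrices $s$ with zero row sums and $W+s\in\mc W_p$, choose one nearest to $s_A$, and put $\delta=\|s-s_A\|$. The overload of $W+s_A$ is at most $|A\sd B|\le d$. So Lemma \ref{lem:repair}(b) gives $\delta\le3d/(\theta\sigma)+c(A)/4$, and therefore
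$$3\delta+d+\theta|A|\le c(A)+Md<F(A)+G(B)\le4K.$$
It follows that $\|s\|\le|A|+\delta\le5K$. By the Lipschitz property,
$$\Psi(W+s)-\Psi(W)\ge(F(A)-\delta)+(G(B)-\delta-d)>\delta+\theta|A|\ge\theta\|s\|.$$
The gain and the norm are additive over the connected components of the support of $s$. So some component $s^1$ satisfies $W+s^1\in\mc W_p$ and $\Psi(W+s^1)-\Psi(W)>\theta\|s^1\|$.

Every path or cycle in a decomposition of $s^1$ passes through a user with a token in $A$. Otherwise, removing it from $s$ would preserve feasibility and decrease $\delta$. Since $s_A$ has zero row sums, such a user $x$ has a token $e\in A$ that removes an atom from some resource $y$. We have $4\theta r_y\le c(A)\le2K$. By Lemma \ref{lem:repair}(a), a vacant resource is reached from $x$, through $y$, in at most $K/(\theta\sigma)$ arcs.

Lemma \ref{lem:moves} now leads from $W$ to $W+s^1$ in at most $\ell$ moves. Conditions (Ia)--(Ic) hold for every user in the support of $s^1$. One of these users has a token in $A\subseteq E'$, a contradiction.

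\emph{Step 4: conclusion.} By Lemma \ref{lem:local}, $\bar F(E)+\bar G(E)\le400Mn/\sqrt K=\theta n$. Taking $A=E'$ and $B=E$ in the two maxima, we get
$$\Psi(Y)-\Psi(W)=F(E)+G(E)\le17\theta n+2(M+1)I(W).$$
Finally, $\Gamma(W)\le\Psi(Y)-\Psi(W)+(\lambda+2)m_W$. The claim follows from (\ref{missing}) and $2M+4\le\lambda$.
\end{proof}

\subsection{Convergence in bounded time}\label{sub:time}

We can now prove the first main result. Notice that $\ell=O(\eps^{-9}\sigma^{-5}+R)$.

\begin{theorem}\label{th:fast}
Let $\eps\in(0,1]$ and let $\theta,\ell,\lambda$ be given by (\ref{const}). Suppose that
\begin{enumerate}
\item the network has slack $\sigma$;
\item all terms are $1$-Lipschitz and have width at most two;
\item $\gamma\ge\theta^{-1}\log(32\Delta^2\lambda/\theta)$.
\end{enumerate}
Then, for every $W(0)\in\mc W_p$ and every $t\ge e^{12\gamma\ell}$,
$$\P\big(W(t)\text{ is $\eps$-optimal}\big)\ge1-e^{-n}.$$
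\end{theorem}

\begin{proof}
Let $\mu_t$ be the law of $W(t)$. Put $\pi(W)=e^{-\gamma\Gamma(W)}$, without normalization, and $h=\mu_t/\pi$. Define
$$V=\sum_W\pi(W)h(W)^2,\qquad\mc D=\sum_{W\neq W'}\pi(W)\Lambda(W,W')\big(h(W')-h(W)\big)^2.$$
We repeatedly use $e^\gamma\ge e^{\gamma\theta}\ge32\Delta^2\lambda/\theta$ and $\ell\ge5R$.

\emph{Step 1: the derivative of $V$.} The forward equation gives
$$\dot V=-\mc D+\sum_{W\neq W'}\pi(W)\Lambda(W,W')\big(h(W')^2-h(W)^2\big).$$
By (\ref{rev}), the distribution moves cancel in the sum. For an allocation move, $\pi(W)\le e^{-\gamma(\lambda-2R)}\pi(W')$. A given user can enter $W'$ from at most $(2\Delta+1)^R\le e^{\gamma R}$ states, each at rate at most $\bar\alpha$. Hence
\begin{equation}\label{deriv}
\dot V\le-\mc D+e^{-11\gamma\ell}nV.
\end{equation}

\emph{Step 2: improvable users force dissipation.} For each $W$ and each $x$ improvable at $W$, fix a sequence $W=S_0,\dots,S_k=W'$ as in the definition. Then
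$$h(W)^2\le2h(W')^2+2\ell\sum_{i<k}\big(h(S_{i+1})-h(S_i)\big)^2.$$
Multiply by $\alpha_x\pi(W)$ and sum over $x$ and $W$. We bound the two resulting terms separately.

Fix $x$ and $W'$. A matrix $W'-W$ of norm $j$ satisfying (Ib) is determined by its signs and by a closed walk of length $2j$ from $x$, which traverses each link twice the modulus of its entry. So there are at most $(2\Delta^2)^j$ such matrices. By (Ic), the first term is at most
$$2nV\sum_{j\ge1}(2\Delta^2e^{-\gamma\theta})^j\le8\Delta^2e^{-\gamma\theta}nV\le\frac{\theta}{4\lambda}nV.$$

For the second term, fix an elementary move $S\to S'$. We count the triples $(x,W,i)$ with $(S_i,S_{i+1})=(S,S')$. By (Ia), the sequence uses at most $2\ell$ links, and these are the trace of a walk of length $4\ell$ from the user making the fixed move. This gives at most $\Delta^{4\ell}$ choices. Given the links, there are at most $(2\ell+1)^{2\ell}$ lists of moves, and at most $\ell^2$ choices of $i$ and $x$. These data determine $W$. So the number of triples is at most $(\Delta(2\ell+1))^{4\ell}\le e^{4\gamma\ell}$.

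An elementary move raises $\Gamma$ by at most $4$, so $\pi(W)\le e^{4\gamma\ell}\pi(S)$. By (\ref{rate}), $\alpha_x\le Re^{5\gamma R}\Lambda(S,S')$. The second term is thus at most $2\ell Re^{9\gamma\ell}\mc D\le e^{10\gamma\ell}\mc D$. We have proved
\begin{equation}\label{dissip}
\sum_W\pi(W)h(W)^2I(W)\le\frac{\theta}{4\lambda}nV+e^{10\gamma\ell}\mc D.
\end{equation}

\emph{Step 3: decay.} Put $V_0=2e^{20\gamma\theta n}$. Since $\sum_W\mu_t(W)^2\le1$, the states with $\Gamma\le20\theta n$ contribute at most $V_0/2$ to $V$. By Proposition \ref{prop:many}, all other states have $I(W)\ge\theta n/\lambda$.

So, whenever $V\ge V_0$, the left side of (\ref{dissip}) is at least $\theta nV/(2\lambda)$. This gives $\mc D\ge2e^{-11\gamma\ell}nV$, and then (\ref{deriv}) gives
$$\dot V\le-e^{-11\gamma\ell}nV.$$
As $|\Psi-\Psi^*|\le4n$, we have $V(0)\le e^{\gamma(\lambda+4)n}$. Therefore $V\le V_0$ at all times after $\gamma(\lambda+4)e^{11\gamma\ell}\le e^{12\gamma\ell}$.

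At these times, the Cauchy--Schwarz inequality and $|\mc W_p|\le(\Delta+1)^n$ yield
$$\mu_t(\Gamma>25\theta n)^2\le V_0(\Delta+1)^ne^{-25\gamma\theta n}\le e^{-2n}.$$
If $\Gamma(W)\le25\theta n=\eps n$, then $\Psi(W)\ge\Psi^*-\eps n$ and $m_W\le5n/\lambda\le\eps n$.
\end{proof}

{\bf Remark:} Fix $\eps,\sigma,R$ and take the smallest permitted $\gamma$. The time bound is then a polynomial in $\Delta$ alone. So it is constant in bounded degree, and polynomial in the number of units on every graph.

\medskip
{\bf Remark:} The strict Hall condition of \cite{FF} cannot replace (\ref{slack}). Take users $1,\dots,n$ with one atom and resources $0,\dots,n$ with one place. Let user $i$ earn $0$ in resource $i-1$ and $1$ in resource $i$, and let it start in the former. There is a single vacancy, so at most two users can move at any moment. Approaching the optimum thus takes time at least of order $n$.

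\subsection{Terms of larger width}\label{sub:slow}

Let $\mc F$ be a set of user terms and resource terms. An instance is \emph{built from} $\mc F$ if each of its terms is either linear, or a linear function plus a term of $\mc F$ of the same kind. The latter may be restricted to the smaller domain obtained by lowering the $\alpha$'s. These operations do not increase the width. An instance is \emph{$L$-bounded}, for an integer $L$, if its degrees, its numbers $\alpha_x,\beta_x$ and the Lipschitz constants of its terms are at most $L$.

A \emph{gadget with prize} $\rho>0$ is an instance with three distinguished resources of capacity one, the \emph{terminals}, which carry the same linear function of their load. We require the following, up to an additive constant in $\Psi$.
\begin{enumerate}
\item[(Ga)] One allocation, called \emph{on}, has value $\rho$ and occupies all the terminals.
\item[(Gb)] Another, called \emph{off}, has value $0$ and occupies none. All remaining allocations have value at most $0$.
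\item[(Gc)] The network has slack $\sigma$ even without the terminals.
\end{enumerate}

\begin{lemma}\label{lem:gadget}
Let $\phi$ be a term of width at least three and let $\sigma\in(0,1)$. For every small enough $\rho>0$ there is a gadget with prize $\rho$, built from $\{\phi\}$, whose terminals have zero terms.
\end{lemma}

\begin{proof}
Take an indivisible pair $u,v$ with prices $p$ and $\|u-v\|\ge3$. Put $a_i=\max\{u_i,v_i\}$ and $d_i=|u_i-v_i|$. For each coordinate $i$, create a user $x_i$ linked to $d_i$ resources of capacity one, called \emph{ports}. Link it also to a private \emph{reserve} of capacity $\lceil\alpha_{x_i}/(1-\sigma)\rceil$, where each atom costs a large constant $C$. Unspecified terms are zero.

If $\phi$ is a resource term, give $x_i$ exactly $a_i$ atoms. Link all the $x_i$ to one resource with term $\phi(w)+p\cdot w$. When the reserves are empty, $w$ ranges over the part of $[u,v]$ in the domain of $\phi$, and $x_i$ occupies $a_i-w_i$ ports.

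If $\phi$ is a user term, then $\|u\|=\|v\|=k$ for some $k$. Put $b=\lceil k/(1-\sigma)\rceil$. Create a user with $k$ atoms and term $\phi(w)+p\cdot w$, linked to resources $y_i$ of capacity $b+a_i$ in which each atom earns $C$. Give $x_i$ exactly $b+d_i$ atoms and link it to $y_i$. When the reserves are empty and the $y_i$ are full, $w$ ranges over the points of norm $k$ in $[u,v]$, and $x_i$ occupies $w_i-a_i+d_i$ ports.

In both cases the network has slack $\sigma$ without the ports. For large $C$ it has exactly two optimal allocations, given by $w=u$ and $w=v$. Each of the $\|u-v\|$ ports is occupied in exactly one of them. Call \emph{on} one that occupies at least two ports, and call the other \emph{off}.

If on occupies only two ports, then off occupies at least one. In this case take two copies of the network. Merge a port occupied when the first copy is on with a port occupied when the second is off, keeping capacity one. Give a reward $1$ for occupying the merged port. The only optimal allocations are now (on, on) and (off, off). The first occupies three ports that the second leaves empty, and we rename them on and off.

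Choose three ports occupied in on and empty in off as terminals. Let $\rho$ be at most the gap between the optimal value and the next one. Add a reward $\rho/3$ per atom in a terminal to the terms of the adjacent users. Then (Ga)--(Gc) hold.
\end{proof}

\begin{theorem}\label{th:slow}
Let $\phi$ be a term of width at least three and let $\sigma\in(0,1)$. There are $L,\eps,c>0$ such that the $L$-bounded instances with slack $\sigma$ built from $\{\phi\}$ have the following properties.
\begin{enumerate}
\item[(a)] For arbitrarily large $n$ there are an instance and an allocation $W(0)$ such that, for every $\gamma>0$,
$$\P\big(W(t)\text{ is $\eps$-optimal for some }t\le e^{cn}\big)\le e^{-cn}.$$
\item[(b)] For every $T$ there is an instance such that, from $W(0)=0$ and under every deterministic schedule $\gamma(t)$, the state $W(T)$ is $\eps$-optimal with probability at most $1/2$.
\item[(c)] Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds an $\eps$-optimal state in all these instances.
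\end{enumerate}
\end{theorem}

\begin{proof}
Given a family of triples with each element in at most three of them, take one terminal per element and one gadget per triple. The resulting instance is bounded and has slack $\sigma$, and $n$ is proportional to the number of gadgets. Its functional is the sum of the values of the gadgets. The gadgets that are on correspond to disjoint triples. Conversely, any family of disjoint triples can be on while the others are off.

Suppose that all prizes are equal, and let $\nu$ be the largest number of disjoint triples. Then $\Psi^*=\rho\nu$, and $\nu$ is at least one seventh of the number of triples. In an $\eps$-optimal state at most $\eps n$ gadgets have missing atoms, and each has bounded value. So, for a constant $C$ depending only on the gadget,
\begin{equation}\label{oncount}
\text{in an $\eps$-optimal state at least $(1-C\eps)\nu$ gadgets are on.}
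\end{equation}
We often use a cubic graph, with edges as elements and vertices as triples. The gadgets that are on then form an independent set.

(a) For infinitely many even $m$, there is a cubic bipartite graph with $m$ vertices on each side and second eigenvalue at most $2\sqrt2$ \cite{MSS}. By Tanner's inequality \cite{Tanner}, any $r\le m/2$ right vertices have at least $9r/(8+r/m)\ge18r/17$ neighbors.

Use the prize $34\rho$ on the left and $35\rho$ on the right, for a small $\rho$. Let $\Psi_1$ be the total value of the gadgets, so that $\max_{\mc W}\Psi_1\ge35\rho m$. In an allocation with $r\le m/2$ right gadgets on,
\begin{equation}\label{barrier}
\Psi_1\le34\rho(m-18r/17)+35\rho r=34\rho m-\rho r.
\end{equation}
Add $m$ isolated users with one atom each. Each has two private resources of capacity $\lceil1/(1-\sigma)\rceil$, with rewards differing by $1$. Start with the left gadgets on, the right gadgets off, and each isolated user in its worse resource.

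The total jump rate is at most $n$. So, if a set of states has probability at most $\delta$ at every time, the probability of a jump out of it before time $t$ is at most $nt\delta$. We apply this in two ways.

By (\ref{rev}), the gadgets evolve as a reversible chain. At any time, a configuration of them has probability at most $e^{\gamma(\Psi_1-34\rho m)}$. By (\ref{barrier}), the set $\{r=m/2\}$ has probability at most $(\Delta+1)^ne^{-\gamma\rho m/2}$. This is at most $e^{-m}$ when $\gamma\ge\gamma_1$, for a constant $\gamma_1$. A move changes $r$ by at most one. So, until the first jump out of this set, $r\le m/2$ and $\Psi\le\Psi^*-\rho m$.

Now let $\gamma<\gamma_1$. The isolated users are independent two-state chains. At any time, each is in its worse resource with probability at least $q=1/(1+e^{\gamma_1})$. By the Chernoff bound, the set where exactly $\lfloor qm/2\rfloor$ of them are there has probability at most $e^{-qm/8}$. Until the first jump out of this set, $\Psi\le\Psi^*-\lfloor qm/2\rfloor$. Since $n$ is proportional to $m$, (a) follows.

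(b) There are cubic graphs of arbitrarily large girth whose independent sets contain at most $6/13$ of the vertices \cite{Bollobas}. Take one, with $m$ vertices, and its bipartite double cover. Place gadgets with equal prizes on the graph and lift them to the cover, where $\nu=m$.

The state of a gadget at time $T$ can be influenced from distance $r$ only if the gadgets along some path of length $r$ activate in chronological order before $T$. For any schedule, this has probability at most $(C'T)^r/r!$, with $C'$ constant. Choose $r$ so that this is less than $10^{-4}$. Choose the girth so large that the balls of radius $r+1$ in the cover map isomorphically onto those in the graph.

Coupling the randomness in corresponding balls, we see that the expected number of gadgets on in the cover at time $T$ is at most $2m(6/13+10^{-3})<0.93\,m$. Now take many disjoint copies of the cover. They evolve independently. By Chebyshev's inequality, the average number of gadgets on per copy is less than $0.99\,m$ with probability at least $1/2$. The claim follows from (\ref{oncount}) when $C\eps\le0.01$.

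(c) For some $\delta>0$, it is NP-hard to find $(1-\delta)\nu$ disjoint triples when each element lies in at most three triples \cite{Kann,ALMSS}. Apply (\ref{oncount}) with $C\eps\le\delta$.
\end{proof}

The two theorems together give the dichotomy.

\begin{corollary}\label{cor:main}
Let $\mc F$ be any set of terms and let $\sigma\in(0,1)$. Let $\mc I_L$ be the class of $L$-bounded instances with slack $\sigma$ built from $\mc F$. The following are equivalent.
\begin{enumerate}
\item[(i)] Every term of $\mc F$ has width at most two.
\item[(ii)] For all $L,\eps$ there are $\gamma,T$ such that, on every instance of $\mc I_L$, from every initial state and at every $t\ge T$, the state $W(t)$ is $\eps$-optimal with probability at least $1-e^{-n}$.
\item[(iii)] For all $L,\eps$ there is a function $T(n)=e^{o(n)}$ such that, on every instance of $\mc I_L$ and from every initial state, some $\gamma$ leads to an $\eps$-optimal state by time $T(n)$ with probability more than $1/2$.
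\item[(iv)] For all $L,\eps$ there is $T$ such that, on every instance of $\mc I_L$, some deterministic schedule started from the empty state makes $W(T)$ $\eps$-optimal with probability more than $1/2$.
\end{enumerate}
If $\mathrm P\neq\mathrm{NP}$, they hold whenever, for all $L,\eps$, some polynomial-time algorithm finds $\eps$-optimal states on $\mc I_L$.
\end{corollary}

\begin{proof}
Assume (i). Theorem \ref{th:fast}, applied to $\Psi/L$ with accuracy $\min\{1,\eps\}/L$ and $R=2L$, gives (ii). Clearly (ii) implies (iii) and (iv). If (i) fails, the three parts of Theorem \ref{th:slow} exclude, respectively, (iii), (iv) and the polynomial-time algorithms.
\end{proof}

\section{Examples}\label{sec:ex}

Most simulations in \cite{FF} use the terms
\begin{equation}\label{quad}
f_x(w)=C^{all}\|w\|+C^{agg}\sum_yw_y^2,\qquad g_y(w)=-C_y^{con}\|w\|^2,
\end{equation}
with $C^{con}_y>0$. Their scalability is decided by the sign of $C^{agg}$.

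\begin{example}
Let $C^{agg}\le0$. All terms have width at most two, by Example \ref{ex:gs}. On a regular graph with $\alpha_x=a$ and $\beta_x=b>a$, the slack is $1-a/b$. Take $Q=\{1\}$ and normalize $\Psi$ so that its terms are $1$-Lipschitz. By Theorem \ref{th:fast}, the number of activations per atom is bounded in terms of the degree, the ratio $a/b$ and the accuracy. This agrees with the observation in \cite{FF} that performance does not deteriorate as the network grows.
\end{example}

\begin{example}
Let $C^{agg}>0$, say $C^{agg}=1$. For a user with two links and two atoms, $(2,0)$ and $(0,2)$ form an indivisible pair, so Theorem \ref{th:slow} applies. In fact, a gadget can be made from the terms (\ref{quad}) alone.

Let $0<\rho\le1$ and take a resource $y$ of capacity $3$ with $C_y^{con}=1/5$. A user $x$ with three atoms is linked to $y$ and to private resources with $C^{con}=\rho/3$. Three users with one atom are each linked to $y$, to their own terminal with $C^{con}=2$, and to private resources with $C^{con}=3$. The private resources have capacity one and are numerous enough for (Gc).

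Suppose that $x$ has $j$ atoms in $y$, that $i\ge j$ of the other users are outside $y$, and that $i'$ of these use private resources. Up to a constant, the value of the allocation is at most
$$j(j-3)+j\rho/3-(i-j)-i',$$
with equality when $i=j$. This gives (Ga) and (Gb). The isolated users in the proof of Theorem \ref{th:slow} are obtained with $C^{con}\in\{1,2\}$. So all three conclusions of that theorem hold within the family (\ref{quad}). The good behavior reported in \cite{FF} for $C^{agg}>0$ does not extend to all heterogeneous networks.
\end{example}

\begin{example}
The alternative congestion term of \cite{FF} charges a resource $C^{con}$ for each user it serves. Suppose that one user can store three atoms there. Then the empty resource and the resource holding those three atoms form an indivisible pair, at price $C^{con}/3$. This term is also on the exponential side.
\end{example}

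\section{Conclusions}

With a fixed proportion of spare capacity, log-linear learning scales on all networks built from a given list of terms exactly when those terms have width at most two. The criterion is checked on one term at a time and does not involve the graph.

Some questions remain. The bound of Theorem \ref{th:fast} is very large as a function of $1/\eps$ and $1/\sigma$, and we have not tried to optimize it. We have not treated units that switch off. Finally, the exponential lower bound is for a fixed noise level and a chosen initial allocation. For annealing from the empty state, we prove unconditionally only that the time is unbounded.

\end{document}
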